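# Nearly Instance-Optimal Surrogate Regret for Online Classification with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the surrogate regret of online multiclass classification when feedback arrives late. The best known parameter-free bound charges each round for its absolute inner products with all pending rounds. We replace this charge by the value of a weighting problem, which can be smaller by a factor proportional to the number of pending labels. A parameter-free algorithm attains this value up to constants and an additive term, and it makes at most one more expected mistake than the earlier algorithm. Lower bounds show that the value is optimal up to a logarithmic factor for every delay schedule, and up to a universal constant when labels arrive in order. The upper bounds extend to the logistic loss and to bandit feedback.

## 1 Introduction

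In round $t=1,\dots,T$ of online multiclass classification, the learner sees $x_t\in\mathbb R^d$ and guesses its label $y_t\in[K]$ with a prediction $y'_t$. Full information feedback reveals $y_t$. Bandit feedback reveals only whether the guess was right.

We let the feedback of round $t$ arrive at the end of round $t+d_t\le T$. Features, labels and delays are fixed in advance and unknown to the learner. The pending rounds are $n_t=\{s<t:s+d_s\ge t\}$. We put $N_t=n_t\cup\{t\}$, $D=\max_t|n_t|$, and let $X\ge\max_t\|x_t\|$.

Let $M_T$ count the mistakes, and let $L_T(U)=\sum_t\ell(Ux_t,y_t)$ be the surrogate loss of $U\in\mathbb R^{K\times d}$. The surrogate regret is $\mathcal R_T(U)=\mathbb E[M_T]-L_T(U)$. Until Section 4, $\ell$ is the multiclass hinge loss $\ell(\theta,y)=(1+\max_{k\ne y}\theta_k-\theta_y)_+$.

The main result of Razawy, Masarotto and van der Hoeven [2026], henceforth RMH, is a parameter-free algorithm (their Theorem B.1 and Corollary 4). Stated without reference to its trajectory, it guarantees

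$$\mathcal R_T(U)\le\min\Big\{2\|U\|\sqrt{\textstyle\sum_t\beta_t},\ K\|U\|^2\max_t\beta_t\Big\},\qquad \beta_t=\|x_t\|^2+2\sum_{s\in n_t}|\langle x_s,x_t\rangle|. \tag{1}$$

Our starting point is that a missing loss has a concave quadratic lower bound, whose curvature the learner may choose and later reduce. Large curvature makes the bound accurate, but all pending rounds draw their curvature from one regularizer. To express this trade-off, let $\kappa=K$, and for weights $w\in[0,\kappa]^T$ define

$$\Lambda(w)=\max_t\Big\|\sum_{s\in N_t}w_sx_sx_s^\top\Big\|_{\rm op},\qquad \Phi(w)=\sum_t\phi(w_t),\qquad \phi(w_t)=\min\Big\{1,\frac1{w_t}\Big\}-\frac1\kappa .$$

A round of weight $\kappa$ is free, and a round of weight $0$ costs less than one mistake. Our bounds involve

$$\mathcal C(\lambda)=\min\{\Phi(w):\Lambda(w)\le\lambda\},\qquad \mathcal V(R)=\min_w\{R^2\Lambda(w)+\Phi(w)\}.$$

**Improved guarantees for the multiclass hinge loss.** Given only $R\ge\|U\|$, we obtain surrogate regret $26\mathcal V(R)+4$ (Corollary 4). With no input, we obtain for all $U$ and $\lambda>0$ (Theorem 5)

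$$\mathcal R_T(U)\le32\lambda\|U\|^2+5\,\mathcal C(\lambda)+O\big((D+1)\ln(D+2)+|\ln\lambda|\big).$$

The same algorithm keeps the bound of RMH, in its trajectory-dependent form, up to one mistake. On some separable sequences their algorithm makes $\Omega(D\|U\|^2)$ mistakes while ours makes $O(\|U\|^2+D\ln D)$.

**Lower bounds.** For every delay schedule, $\mathcal V$ gives the minimax surrogate regret up to a factor $O(\log K)$. If labels arrive in order, the factor is a universal constant (Theorem 9). For every fixed feature sequence, the trade-off $\mathcal C$ is optimal up to one logarithm, in the sense of Theorem 8.

**Bandit feedback and the logistic loss.** The quantity $\mathcal V$ also replaces the delay terms in the other three delayed-feedback bounds of RMH (Table 1). For the logistic loss we use $\kappa=2$ and write $\mathcal V_2$. We obtain a parameter-free algorithm for this loss as well.

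**Organization.** Section 2 builds the basic algorithm. Section 3 treats the hinge loss and Section 4 the logistic loss. Proofs are in the appendices.

*Table 1: Surrogate regret for $\|U\|\le R$, without constants. Our bounds here take $R$ as input.*

| Feedback, loss | RMH | This work |
|---|---|---|
| Full information, hinge | (1) | $\mathcal V(R)+1$ |
| Bandit, hinge | $KRX\sqrt T+KDR^2X^2$ | $KRX\sqrt T+\mathcal V(R)+1$ |
| Full information, logistic | $(D+1)R^2X^2$ | $\mathcal V_2(R)+1$ |
| Bandit, logistic | $RX\sqrt{KT}+DR^2X^2$ | $RX\sqrt{KT}+\mathcal V_2(R)+1$ |

### 1.1 Further Related Work

Horizon-free surrogate regret goes back to `Gaptron` [van der Hoeven, 2020], whose prediction rule we use. Van der Hoeven et al. [2021] prove a lower bound of order $KR^2$ for the smooth hinge loss without delay. Sakaue et al. [2024] remove the factor $K$ for the logistic loss. Shibukawa et al. [2025] give upper and lower bounds linear in a constant delay.

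For convex losses, Weinberger and Ordentlich [2002] and Joulani et al. [2013] handle delay with independent copies of a learner. Skipping slow rounds is due to Thune et al. [2019] and Zimmert and Seldin [2020]. In online convex optimization it gives the delay term $\min_Z\{|Z|+(\sum_{t\notin Z}d_t)^{1/2}\}$ [Ryabchenko et al., 2026]. Section 3.1 shows that $\mathcal V$ implies a bound of this form and can be polynomially smaller. Qiao and Wu [2026] characterize ordinary regret for arbitrary batches.

Several of our tools are borrowed. Potentials with subtracted squares come from $H^\infty$ filtering [Hassibi et al., 1999]. Weights equal to the inverse square root of a price appear in congestion control [Kelly et al., 1998, Massoulié and Roberts, 2002], and we analyze them in the online primal-dual style [Buchbinder and Naor, 2009]. Our aggregation rule combines specialists [Freund et al., 1997] with the baseline-protecting update of Even-Dar et al. [2008] and Sani et al. [2014].

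**Notation.** Unmarked norms are Euclidean or Frobenius, $e_k$ is a basis vector, $\mathbf 1$ is the all-ones vector, and $1/0=\infty$. A *vote* is a nonnegative $a\in\mathbb R^K$ with $\|a\|_1\le1$. For a distribution $h$ on $[K]$, its completion is the distribution $a^h=a+(1-\|a\|_1)h$.

## 2 Pending Rounds in Regret Analysis and Algorithm Design

Suppose that round $s$ was predicted with scores $z_s$, and that its loss will turn out to have slope $v_s$ there. For every $w_s>0$ and every $W$,

$$\langle v_s,Wx_s-z_s\rangle\ \ge\ -2w_s\|Wx_s-z_s\|^2-\frac{\|v_s\|^2}{8w_s}. \tag{2}$$

The quadratic on the right needs no label. We therefore predict with the minimizer of

$$F(W)=(4\sigma+\mu)\|W\|^2+\sum_{s\text{ arrived},\,w_s>0}\langle v_s,Wx_s-z_s\rangle-2\sum_{s\text{ pending}}w_s\|Wx_s-z_s\|^2. \tag{3}$$

We call $\sigma$ the capacity. The parameter $\mu$ is zero except under bandit feedback.

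As long as $F$ stays convex, subtracting a square centered at its minimizer does not change its minimum. Lowering a weight can only raise the minimum. Thus the learner need not know a round's final weight when it predicts.

### 2.1 Application to Gaptron

For scores $z$, let $y^\star$ be a top label, let $m^\star$ be its lead over the runner-up, and put $c=\min\{1,2m^\star\}$. We use the vote

$$a(z)=c\,e_{y^\star}+\frac{1-c}{2K}\mathbf 1 .$$

The slope $v(z,y)$ is $0$ if $y=y^\star$ and $c=1$. Otherwise it is $e_k-e_y$ with $k\in\arg\max_{j\ne y}z_j$.

**Lemma 1.** *For all $z$ and $y$, the slope $v=v(z,y)$ satisfies $\|v\|^2\le8$, and there is a number $b$ such that, for all $\theta\in\mathbb R^K$ and all distributions $h$,*

$$\ell(\theta,y)\ge b+\langle v,\theta-z\rangle,\qquad \Big(1+\frac{h(y)}4\Big)\big(1-a(z)^h(y)\big)+\frac{\|v\|^2}{4\kappa}\le b .$$

So the surrogate gap pays for the last term of (2) when $w_s=\kappa$. The factor $1+h(y)/4$ will pay for parameter-freeness.

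### 2.2 Prices as a Design Principle

The best weights depend on future features and delays. To compete with them online, we give each round a price $\rho_s$ that can only increase. Weights and capacity are always computed from the current prices:

$$w_s=\begin{cases}(\kappa^{-2}+\rho_s)^{-1/2}&\text{if }\kappa^{-2}+\rho_s<1,\\0&\text{otherwise,}\end{cases}\qquad \sigma=\sigma_0+\frac{\Phi(w)}{R^2}. \tag{4}$$

**Algorithm 1** (Priced Gaptron). Require $\sigma_0>0$, $R\in(0,\infty]$ and $\mu\ge0$. All prices start at $0$. In round $t$:

1. Receive $x_t$.
2. While $\|\sum_{s\in N_t}w_sx_sx_s^\top\|_{\rm op}>\sigma$, take a top unit eigenvector $u$ of this matrix and add $\delta\langle u,x_s\rangle^2$ to $\rho_s$ for all $s\in N_t$. Use the smallest $\delta$ for which the updated values satisfy $\sum_{s\in N_t}w_s\langle u,x_s\rangle^2\le\sigma/2$.
3. Let $W_t$ minimize (3) with pending set $n_t$. Set $z_t=W_tx_t$ and $a_t=a(z_t)$.
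4. Draw $y'_t$ from $a_t^h$ with $h$ uniform.
5. For each label $y_s$ that arrives, set $v_s=v(z_s,y_s)$.

**Lemma 2.** *The loop in step 2 terminates. For every $w^*\in[0,\kappa]^T$, the final weights $w$ satisfy*

$$\Phi(w)\le2\Phi(w^*)\ \text{ if }\sigma_0\ge4\Lambda(w^*),\qquad \Phi(w)\le4R^2\Lambda(w^*)+2\Phi(w^*)\ \text{ if }R<\infty .$$

**Theorem 3.** *Run Algorithm 1 with $\mu=0$, and let $w,\sigma$ be the final values. For all $U$ and all distributions $h_1,\dots,h_T$,*

$$\sum_t\Big(1+\frac{h_t(y_t)}4\Big)\big(1-a_t^{h_t}(y_t)\big)\le L_T(U)+4\sigma\|U\|^2+\tfrac52\Phi(w).$$

## 3 Multiclass Hinge Loss

### 3.1 Delayed Full Information Feedback for the Multiclass Hinge Loss

**Corollary 4.** *Run Algorithm 1 with $\mu=0$.*

*(i) If $\sigma_0=4\lambda$ and $R=\infty$, then $\mathcal R_T(U)\le16\lambda\|U\|^2+5\,\mathcal C(\lambda)$ for all $U$.*

*(ii) If $R<\infty$ and $\sigma_0=R^{-2}$, then $\mathcal R_T(U)\le26\mathcal V(R)+4$ for all $\|U\|\le R$.*

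To remove the input, we aggregate over capacities. We also include a baseline $\mathcal B$, which may be any algorithm whose prediction distribution $p^{\mathcal B}_t$ is determined by the features and labels received so far. By default, $\mathcal B$ is Algorithm 3 of RMH with $\gamma=0$.

**Algorithm 2** (Parameter-Free Priced Gaptron). For $i\in\mathbb Z$, copy $i$ runs Algorithm 1 with $(\sigma_0,R,\mu)=(2^i,\infty,0)$ on the rounds $t>|i|$. Its vote is $a_{t,i}$, with $a_{t,i}=0$ for $t\le|i|$. Slot $j=1,2,\dots$ has the constant $B_j=9j(j+1)$ and its own masses $\omega_i$, initially $\pi_i=\frac1{2(|i|+1)(|i|+2)}$. In round $t$:

1. Occupy the first free slot $j$.
2. Draw $y'_t$ from $p_t=\dfrac{B_jp_t^{\mathcal B}+\sum_i\omega_ia_{t,i}}{B_j+\sum_i\omega_i\|a_{t,i}\|_1}$.
3. When $y_t$ arrives, multiply each $\omega_i$ of slot $j$ by $1+\frac19\big(a_{t,i}^{p_t}(y_t)-p_t^{\mathcal B}(y_t)\big)$, and free the slot.

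Copies that have not started all receive the same update, so round $t$ involves only $2t-1$ running copies.

**Theorem 5** (Parameter-Free Mistake Bound). *On every sequence, Algorithm 2 satisfies $\mathbb E[M_T]\le\mathbb E[M_T^{\mathcal B}]+1$. It also satisfies, simultaneously for all $U$ and all $\lambda>0$,*

$$\mathbb E[M_T]\le L_T(U)+32\lambda\|U\|^2+5\,\mathcal C(\lambda)+O\big((D+1)\ln(D+2)+|\ln\lambda|\big),$$

*where the hidden constant is universal.*

Simple weights already give bounds of the form (1), after any set of rounds has been removed.

**Proposition 6.** *For $Z\subseteq[T]$, define $\beta_t^Z$ as in (1) with $n_t\setminus Z$ in place of $n_t$. Then*

$$\mathcal V(R)\le|Z|+\min\Big\{2R\sqrt{\textstyle\sum_{t\notin Z}\beta_t^Z},\ \ \kappa R^2\max_t\Big\|\sum_{s\in N_t\setminus Z}x_sx_s^\top\Big\|_{\rm op}\Big\}.$$

In particular, $\mathcal V(R)\le\kappa(D+1)R^2X^2$ and $\mathcal V(R)\le|Z|+2RX(T+2\sum_{t\notin Z}d_t)^{1/2}$. The following examples have unit-norm features and are verified in Appendix B.1.

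- **Lost labels.** Let $K=2$, withhold the first $D$ labels, and deliver all others at once. There is a separable sequence on which the algorithm of RMH makes $\Omega(DR^2)$ mistakes, while $\mathcal V(R)\le2R^2+D/2$.
- **Weak correlations.** With constant delay $D$, there are features for which $\beta_t>\sqrt D$ for all $t>D$, while $\mathcal V(R)\le2KR^2$.
- **Intermediate weights.** There is a schedule on which the bound of Proposition 6 is $\Omega(R^2D^2)$ for every $Z$, while $\mathcal V(R)\le4R^2D^{3/2}$. Skipping alone therefore does not account for the improvement.

### 3.2 Delayed Bandit Feedback for the Multiclass Hinge Loss

We change Algorithm 1 in two places. With probability $\gamma$, step 4 explores by predicting a uniformly random label. Let $\xi_t$ indicate that round $t$ explored and was correct. In (3), we replace $v_s$ by $\hat v_s=(K/\gamma)\xi_sv_s$, which can be computed from bandit feedback.

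**Theorem 7** (Delayed Bandit Mistake Bound). *With $\sigma_0=R^{-2}$, $\gamma=\min\{1,RX\sqrt{2\kappa K/T}\}$ and $\mu=2\kappa KX^2/\gamma$, every $\|U\|\le R$ satisfies*

$$\mathcal R_T(U)\le2RX\sqrt{2\kappa KT}+26\mathcal V(R)+4 .$$

The inputs $R,X,T$ are those that RMH use to tune their Corollary 5. Nothing about the delays is required.

### 3.3 Lower Bounds for the Multiclass Hinge Loss

A *design* consists of delays and features. A *sub-design* leaves some rounds idle, with no prediction and no loss. It divides the other rounds into groups and replaces $x_t$ by $x_t\otimes e_j$ in group $j$. This only removes rounds and correlations, so it cannot increase $\mathcal C(\lambda)$ or any $\beta_t$.

**Theorem 8** (Every Design). *Fix a design and $\lambda>0$, and let $J=1+\ln(K(D+1))$. There is a sub-design on which, for every full information algorithm, even one that knows the sub-design, some labels and some $U$ satisfy*

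$$\mathcal R_T(U)\ge\frac{\lambda\|U\|^2}{16J}+\frac{\mathcal C(\lambda)}6 .$$

Suppose that a guarantee $\lambda'\|U\|^2+C'$ is achievable on all sub-designs. Theorem 8 then gives $\mathcal C(16J\lambda')\le6C'$, and Corollary 4(i) achieves $256J\lambda'\|U\|^2+30C'$.

Now fix only the delays. Let $\mathcal R^*$ be the minimax surrogate regret with full information, over features of norm at most $X$ in $\mathbb R^{T+1}$, all labels, and $\|U\|\le R$. Let $\bar{\mathcal V}(R)$ be the value of $\mathcal V(R)$ when all features equal one vector of norm $X$.

**Theorem 9** (Every Schedule). *For every delay schedule, $K\ge2$ and $RX\ge2$,*

$$\frac{\bar{\mathcal V}(R)}{16\log_2K}\le\mathcal R^*\le34\,\bar{\mathcal V}(R).$$

*If $t+d_t$ is nondecreasing, as for constant delays or batches of any sizes, then $\mathcal R^*\ge\bar{\mathcal V}(R)/32$.*

We do not know whether the factor $\log_2K$, or the additive term in Theorem 5, can be removed. Our algorithms also do more work than that of RMH, since they solve linear systems and compute eigenvectors.

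## 4 Logistic Loss

Let $\ell(\theta,y)=-\log_2\operatorname{softmax}(\theta)_y$. We now take $\kappa=2$, the vote $a(z)=\operatorname{softmax}(z)$, and the slope $v(z,y)=(a(z)-e_y)/\ln2$.

**Corollary 10.** *With these choices, Lemmas 1 and 2, Theorem 3, Corollary 4, Theorem 5, Proposition 6 and Theorem 7 hold for the logistic loss.*

The full information bounds do not depend on $K$. Theorem 5 needs no input, whereas Theorem 7 of RMH needs $D$ and $X$. The bandit bound is $4RX\sqrt{KT}+26\mathcal V_2(R)+4$.

## A Details of Pending Rounds in Regret Analysis and Algorithm Design (Section 2)

### A.1 Details of Section 2.1

*Proof of Lemma 1.* If $y=y^\star$ and $c=1$, then $v=0$ and $a(z)^h(y)=1$, so $b=0$ works.

Otherwise $v=e_k-e_y$, so $\|v\|^2/(4\kappa)=1/(2K)$. Take $b=1+z_k-z_y$. The first inequality is then $\ell(\theta,y)\ge1+\theta_k-\theta_y$. For the second, note that

$$1-a(z)^h(y)=c\,\mathbb 1[y\ne y^\star]+(1-c)\Big(1-\frac1{2K}-\frac{h(y)}2\Big).$$

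Multiplying the last bracket by $1+h(y)/4$ gives at most $1-\frac1{2K}$. The left side of the second inequality is therefore at most

$$\tfrac54c\,\mathbb 1[y\ne y^\star]+1-c+\frac c{2K}. \tag{5}$$

$\boxed{y=y^\star,\ c<1}$ Here $b=1-c/2$, and (5) is at most $1-3c/4$.

$\boxed{y\ne y^\star}$ Here $b\ge1+m^\star\ge1+c/2$, and (5) equals $1+\frac c4+\frac c{2K}\le1+\frac c2$. ∎

### A.2 Details of Section 2.2

*Proof of Lemma 2.* A weight is a nonincreasing, right-continuous function of its price, and it is eventually zero. The capacity is continuous and nondecreasing in the prices. So the smallest $\delta$ in step 2 exists.

Each pass of the loop more than halves the ratio $\sum_{s\in N_t}w_s\langle u,x_s\rangle^2/\sigma$. Hence either $\sigma$ grows, or some positive weight shrinks, by a factor of at least $\sqrt2$. Positive weights lie in $(1,\kappa]$, and $\sigma\le\sigma_0+T/R^2$. The loop therefore terminates. For the inputs used in this paper, it makes $O(T\log\kappa)$ passes in total.

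A round with price $\rho$ contributes

$$f(\rho)=\min\{1,\sqrt{\kappa^{-2}+\rho}\}-\kappa^{-1}$$

to $\Phi(w)$. The function $f$ is concave, $f(0)=0$, and its right derivative is half the round's weight. Moreover,

$$f(\rho)\le\phi(w_s^*)+\tfrac12w_s^*\rho\qquad\text{for all }\rho\ge0. \tag{6}$$

This is immediate if $w_s^*\le1$. Otherwise $1<w_s^*\le\kappa$, and

$$\sqrt{\kappa^{-2}+\rho}\le\frac1{2w_s^*}+\frac{w_s^*(\kappa^{-2}+\rho)}2\le\frac1{w_s^*}+\frac{w_s^*\rho}2 .$$

View each pass as increasing $\delta$ continuously from zero, and join all passes into one clock. The stopping rule implies that, almost everywhere on this clock,

$$\frac{d\Phi(w)}{d\delta}=\frac12\sum_{s\in N_t}w_s\langle u,x_s\rangle^2\ge\frac\sigma4. \tag{7}$$

Write $\Lambda^*=\Lambda(w^*)$. Cut the clock at the first moment when $\sigma\ge4\Lambda^*$, or at its end if there is none. Let $\Phi_0$ be the value of $\Phi(w)$ at the cut. If $\sigma_0\ge4\Lambda^*$, then $\Phi_0=0$. If $R<\infty$, then $\Phi_0\le4R^2\Lambda^*$ by (4) and continuity.

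After the cut, let the clock run for time $\Delta$, let price $s$ increase by $\rho'_s$, and let $\Phi(w)$ increase by $\Phi_1$. By (7), $\Phi_1\ge\Lambda^*\Delta$. Every pass has $\sum_{s\in N_t}w_s^*\langle u,x_s\rangle^2\le\Lambda^*$, so

$$\sum_sw_s^*\rho'_s\le\Lambda^*\Delta\le\Phi_1 .$$

Since $f$ is subadditive, (6) gives

$$\Phi_1\le\sum_sf(\rho'_s)\le\Phi(w^*)+\tfrac12\Phi_1 .$$

Thus $\Phi_1\le2\Phi(w^*)$. Adding $\Phi_0$ proves both claims. ∎

*Proof of Theorem 3.* We follow $\min F$, which starts at $0$, through the three ways in which $F$ changes.

$\boxed{\text{Prices rise}}$ The weights fall and $\sigma$ rises, so $F$ increases pointwise.

$\boxed{\text{Round }t\text{ becomes pending}}$ The term $-2w_t\|Wx_t-z_t\|^2$ is added. Its value and gradient vanish at $W_t$. By step 2, the quadratic part of $F$ is at least $(2\sigma+\mu)\|W\|^2$ both before and after the addition. So $W_t$ remains the minimizer, and $\min F$ is unchanged.

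$\boxed{\text{Label }s\text{ arrives}}$ The weight $w_s$ is now final. If it is zero, $F$ does not change. Otherwise (2) shows that $F$ falls by at most $\|v_s\|^2/(8w_s)$ at every point.

Let $S=\{t:w_t>0\}$. At the end no round is pending, so $F(U)\ge\min F$ gives

$$-\sum_{t\in S}\langle v_t,Ux_t-z_t\rangle\le4\sigma\|U\|^2+\sum_{t\in S}\frac{\|v_t\|^2}{8w_t}. \tag{8}$$

Let $G_t$ be the $t$-th summand on the left of the theorem. For $t\in S$ we have $1/w_t=1/\kappa+\phi(w_t)$ and $\|v_t\|^2\le8$. Lemma 1, (8) and $\ell\ge0$ therefore give

$$\sum_{t\in S}G_t\le L_T(U)+4\sigma\|U\|^2+\sum_{t\in S}\phi(w_t)-\sum_{t\in S}\frac{\|v_t\|^2}{8\kappa}. \tag{9}$$

For $t\notin S$ we have $\phi(w_t)\ge\frac12$, so $G_t\le\frac54\le\frac52\phi(w_t)$. Add these terms to (9) and drop its last sum. ∎

## B Details of Multiclass Hinge Loss (Section 3)

### B.1 Details of Section 3.1

*Proof of Corollary 4.* With uniform $h_t$, the left side of Theorem 3 is at least $\mathbb E[M_T]$.

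In (i), $\sigma=4\lambda$, and Lemma 2 gives $\Phi(w)\le2\mathcal C(\lambda)$.

In (ii), $4\sigma\|U\|^2\le4+4\Phi(w)$. By Lemma 2, for every $w^*$ the regret is at most

$$4+\tfrac{13}2\Phi(w)\le4+26R^2\Lambda(w^*)+13\Phi(w^*).\qquad∎$$

*Proof of Theorem 5.* At most $D+1$ slots are used. Fix slot $j$. Its masses do not change between a prediction and the corresponding update. For a round $t$ in this slot, abbreviate

$$p=p_t(y_t),\qquad q=p_t^{\mathcal B}(y_t),\qquad A_i=a_{t,i}^{p_t}(y_t).$$

Put $\Omega=B_j+\sum_i\omega_i$. The definition of $p_t$ gives $B_jq+\sum_i\omega_iA_i=\Omega p$. Hence the update multiplies $\Omega$ by $1+(p-q)/9$.

*Comparison with the baseline.* Initially $\Omega\le B_j+1$, and always $\Omega\ge B_j$. Summing over the rounds of the slot,

$$\frac19\sum(p-q)\ge\sum\ln\Big(1+\frac{p-q}9\Big)\ge-\ln\Big(1+\frac1{B_j}\Big)\ge-\frac1{9j(j+1)} .$$

Since $\sum_j\frac1{j(j+1)}\le1$, the first claim follows.

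*Comparison with copy $i$.* The update changes $\ln(\omega_i/\Omega)$ by $\ln(9+A_i-q)-\ln(9+p-q)$. Both arguments lie in $[8,10]$, so this change is at least

$$\frac{(A_i-p)_+}{10}-\frac{(p-A_i)_+}8=\frac1{10}\Big(A_i-p-\frac{(p-A_i)_+}4\Big)\ge\frac1{10}\Big((1-p)-\big(1+\tfrac p4\big)(1-A_i)\Big).$$

The last step uses $(p-A_i)_+\le p(1-A_i)$. The ratio $\omega_i/\Omega$ starts at no less than $\pi_i/(B_j+1)$ and never exceeds $1$. Summing over rounds and slots gives

$$\mathbb E[M_T]\le\sum_t\Big(1+\frac{p_t(y_t)}4\Big)\big(1-a_{t,i}^{p_t}(y_t)\big)+20(D+1)\ln\big(5(D+2)(|i|+2)\big).$$

Choose $i$ with $4\lambda\le2^i<8\lambda$. Each round $t\le|i|$ contributes $(1+p/4)(1-p)\le1$ to the sum. On the other rounds, apply Theorem 3 to copy $i$ with $h_t=p_t$, and then Lemma 2. Removing rounds does not increase $\mathcal C(\lambda)$, so the sum is at most

$$|i|+L_T(U)+32\lambda\|U\|^2+5\,\mathcal C(\lambda).$$

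Finally, $|i|\le|\log_2\lambda|+3$ and $(D+1)\ln(|i|+2)\le(D+1)\ln(D+1)+|i|+2$. ∎

*Proof of Proposition 6.* Give weight $0$ to the rounds in $Z$, at a cost of at most $|Z|$. Weight $\kappa$ on all other rounds gives the second bound.

For the first bound, let $\bar\beta_t$ be the sum of $|\langle x_s,x_t\rangle|$ over all $s\notin Z$ with $s\in N_t$ or $t\in N_s$. Then $\sum_{t\notin Z}\bar\beta_t=\sum_{t\notin Z}\beta_t^Z$. For $t\notin Z$ set $w_t=\min\{\kappa,\lambda/\bar\beta_t\}$, so that $\phi(w_t)\le\bar\beta_t/\lambda$.

The matrix $\sum_{s\in N_t}w_sx_sx_s^\top$ has the same nonzero eigenvalues as $(w_s\langle x_s,x_r\rangle)_{s,r\in N_t\setminus Z}$. The absolute row sums of the latter are at most $\lambda$. Hence $\Lambda(w)\le\lambda$, and it remains to optimize $\lambda$. ∎

**Lost labels.** Let $n\ge8$ be a multiple of $4$ and $T=nD/4$. Type $j\in[n]$ has feature $(e_0+e_j)/\sqrt2$ and sign $\varsigma_j$. Half of the types have sign $+1$ and label $1$, and the others have sign $-1$ and label $2$. The comparator with rows $\pm2^{-1/2}\sum_j\varsigma_je_j$ has zero loss and squared norm $R^2=n$. Weight $0$ on the first $D$ rounds and $2$ elsewhere gives $\mathcal V(R)\le2n+D/2$.

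Draw the types independently and uniformly, and run the algorithm of RMH. Suppose it has applied $m_j$ updates on type $j$. The correct label of that type then has margin $m_j+\varsigma_j\sum_i\varsigma_im_i$. The second term is nonpositive for at least half of the types, and $m_j>D$ for at most a quarter. So with probability at least $1/4$, the margin of the current example is at most $D$.

For $t>D$ we have $\beta_t\ge D+1$. On such an example the algorithm therefore errs with probability at least $1/2$. It makes at least $(n-4)D/32$ mistakes in expectation, and hence does so on some fixed sequence.

**Weak correlations.** Let $d$ be a power of two and $D=2d-1$. Cycle through the columns of the identity and of an orthonormal Hadamard matrix. Then $\sum_{s\in N_t}x_sx_s^\top\preceq2I$, while $\beta_t=1+2\sqrt d$ for $t>D$.

**Intermediate weights.** Let all features be equal, $K\ge D\ge4$, $R$ an integer and $T=R^2D^3$. Use periods of $D^2$ rounds. The first $D$ rounds of a period are slow, with labels arriving at its end. The others have no delay. Weight $\sqrt D$ on slow rounds and $\min\{K,D^{3/2}\}$ on the others gives $\Lambda\le2D^{3/2}$ and $\Phi\le2R^2D^{3/2}$.

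Now consider Proposition 6 with $|Z|<R^2D^2/2$. At least half of the slow rounds remain, so the operator norm term is at least $R^2D^2/2$. At least

$$\frac T{2D}(D^2-D)-D|Z|\ge\frac{T(D-2)}2$$

overlapping pairs remain, so the square root term is also $\Omega(R^2D^2)$.

**Comparison with RMH.** The baseline is not redundant. Take many batches, each with scalar features $1,2^{-1/2},\dots,(D+1)^{-1/2}$. Then $\beta_t\le5$, while $\mathcal V(R)$ tends to $KR^2\sum_{i\le D+1}1/i$ as the number of batches grows. So (1) can be smaller by a logarithm, and Theorem 8 must lose a logarithm in $D$. Theorem 5 retains both guarantees.

### B.2 Details of Section 3.2

*Proof of Theorem 7.* If $\gamma=1$, the bound exceeds $T$, so assume $\gamma<1$. The $\xi_t$ are independent Bernoulli variables with mean $\gamma/K$. The weights and $\sigma$ are deterministic, because they depend only on features and delays.

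Follow the proof of Theorem 3, and split each arrival with $w_s>0$ into two steps. First insert the true slope $v_s$, obtaining a function $\tilde F$ with minimizer $\tilde W$. Then add $\langle\hat v_s-v_s,Wx_s-z_s\rangle$. Since $\tilde F(W)\ge\min\tilde F+\mu\|W-\tilde W\|^2$, the new minimum is at least

$$\min\tilde F+\langle\hat v_s-v_s,\tilde Wx_s-z_s\rangle-\frac{X^2\|\hat v_s-v_s\|^2}{4\mu}.$$

The quantities $\tilde F$, $z_s$ and $v_s$ depend only on indicators processed before $\xi_s$. So the middle term has mean zero. The subtracted term has mean at most

$$\frac{KX^2}{4\mu\gamma}\,\mathbb E\|v_s\|^2=\frac{\mathbb E\|v_s\|^2}{8\kappa}.$$

By the same independence, $\mathbb E\langle\hat v_s,Ux_s-z_s\rangle=\mathbb E\langle v_s,Ux_s-z_s\rangle$.

Thus (8) holds in expectation, with $\mu\|U\|^2+\mathbb E\sum_{t\in S}\|v_t\|^2/(8\kappa)$ added on the right. The last sum in (9) cancels the second addition. Exploration adds at most $\gamma T$ mistakes. As in Corollary 4(ii),

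$$\mathcal R_T(U)\le\gamma T+\mu R^2+26\mathcal V(R)+4,$$

and $\gamma T=\mu R^2=RX\sqrt{2\kappa KT}$. ∎

### B.3 Details of Section 3.3

Both lower bounds hide labels within groups of simultaneously pending rounds, as in the constant-delay argument of Weinberger and Ordentlich [2002]. One procedure selects the groups and also produces feasible weights.

Fix $\lambda_0>0$ and start with $\varepsilon_t=1/K$ for all $t$. A *move* is a round $\tau$ and a vector $u\ne0$ such that

$$Q=\{s\in N_\tau:\ \varepsilon_s\le\tfrac12,\ |\langle u,x_s\rangle|\ge2\varepsilon_s\}\quad\text{satisfies}\quad\sum_{s\in Q}\varepsilon_s\ge\lambda_0\|u\|^2 .$$

Making the $j$-th move, with vector $u_j$, doubles $\varepsilon_s$ for all $s\in Q$ and transfers these rounds to a new group $j$. Only finitely many moves can be made. Write $\mathcal G=\sum_t(\varepsilon_t-1/K)$. At all times,

$$\mathcal G\ge\lambda_0\sum_j\|u_j\|^2,\qquad \varepsilon_t\le\min\{1,|\langle u_j,x_t\rangle|\}\ \text{ for }t\text{ in group }j. \tag{10}$$

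Each group lies in some $N_\tau$. Therefore all of its predictions are made before any of its labels arrives.

Define $w_t=1/\varepsilon_t$ if $\varepsilon_t\le\frac12$, and $w_t=0$ otherwise. In the first case $\phi(w_t)=\varepsilon_t-1/K$. In the second case $\varepsilon_t>\frac12$ and $\varepsilon_t\ge2/K$, so $\phi(w_t)\le3(\varepsilon_t-1/K)$. Hence

$$\Phi(w)\le3\mathcal G. \tag{11}$$

*Proof of Theorem 8.* Take $\lambda_0=\lambda/(4J)$ and make moves until none is left. We first show that $\Lambda(w)\le\lambda$.

Fix $\tau$ and a unit vector $u$. Among the $s\in N_\tau$ with $\varepsilon_s\le\frac12$, keep those with $r_s=|\langle u,x_s\rangle|/\varepsilon_s>0$. Number them so that $r_1\ge\dots\ge r_m$, and put $E_i=\varepsilon_1+\dots+\varepsilon_i$. Since $(\tau,2u/r_i)$ is not a move, $E_i<4\lambda_0/r_i^2$. Using $E_1\ge1/K$ and $E_m\le D+1$,

$$\sum_{s\in N_\tau}w_s\langle u,x_s\rangle^2=\sum_i\varepsilon_ir_i^2\le4\lambda_0\sum_i\frac{\varepsilon_i}{E_i}\le4\lambda_0\Big(1+\ln\frac{E_m}{E_1}\Big)\le\lambda .$$

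By (11), it follows that $\mathcal G\ge\mathcal C(\lambda)/3$.

The sub-design consists of the grouped rounds. For each group $j$, independently draw a uniform ordered pair $(k_j,k'_j)$ of distinct labels. A round $t$ of this group gets label $k_j$ if $\langle u_j,x_t\rangle>0$, and $k'_j$ otherwise. Its label is uniform and independent of what the learner has seen, so the learner errs with probability $1-1/K$.

The comparator

$$U=\sum_j(e_{k_j}-e_{k'_j})(u_j\otimes e_j)^\top$$

has margin at least $\varepsilon_t$ in round $t$, and thus loss at most $1-\varepsilon_t$. Some outcome of the pairs therefore has $\mathcal R_T(U)\ge\mathcal G$. By (10), $\mathcal G\ge\lambda_0\|U\|^2/2$. Averaging the two lower bounds on $\mathcal G$ proves the theorem. ∎

*Proof of Theorem 9.* By scaling, assume $X=1$, and write $\bar{\mathcal V}=\bar{\mathcal V}(R)$.

*Upper bound.* Any features of norm at most $1$ have $\Lambda(w)\le\max_t\sum_{s\in N_t}w_s$, so $\mathcal V(R)\le\bar{\mathcal V}$. Also $\bar{\mathcal V}\ge\frac12$, because either $\phi(w_1)\ge\frac12$ or $w_1>1$. Corollary 4(ii) gives $\mathcal R^*\le34\bar{\mathcal V}$.

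*Lower bound.* Consider the scalar design $x_t=1$ and put $\lambda=\bar{\mathcal V}/(2R^2)$. Then $\mathcal C(\lambda)\ge\bar{\mathcal V}/2$. Run the procedure with $\lambda_0=\lambda/(4\log_2K)$. We may take each $u_j\in(0,1]$, since replacing $u$ by $\min\{|u|,1\}$ preserves a move. Stop as soon as $\sum_ju_j^2>R^2-2$, or when no move is left. In either case $\sum_ju_j^2\le R^2-1$.

Give each nonempty group $j$ its own basis vector $e_j$ as feature, and an independent uniform label $k_j$. Give the ungrouped rounds feature $e_0$ and label $1$. Take

$$U=e_1e_0^\top+\sum_ju_je_{k_j}e_j^\top ,$$

where the sum is over nonempty groups. This comparator has norm at most $R$ and no loss on ungrouped rounds. As in the previous proof, $\mathcal R^*\ge\mathcal G$.

$\boxed{\textstyle\sum_ju_j^2>R^2-2}$ By (10) and $R\ge2$, we have $\mathcal G\ge\lambda_0R^2/2=\bar{\mathcal V}/(16\log_2K)$.

$\boxed{\text{No move is left}}$ At most $\log_2K$ values $\varepsilon\le\frac12$ occur. Suppose $m$ rounds of $N_\tau$ share such a value. Since $(\tau,2\varepsilon)$ is not a move, their total weight $m/\varepsilon$ is below $4\lambda_0$. Thus $\Lambda(w)\le\lambda$, and (11) gives $\mathcal G\ge\bar{\mathcal V}/6$.

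*Labels that arrive in order.* Put $t_1=1$ and $t_{i+1}=t_i+d_{t_i}+1$, and call $\{t_i,\dots,t_{i+1}-1\}$ a block. Because $t+d_t$ is nondecreasing, block $i$ lies in $N_{t_{i+1}-1}$, and every $N_\tau$ meets at most two blocks.

Repeat the argument with $\lambda_0=\lambda/8$, using the blocks in place of the sets $N_\tau$ in the definition of a move. All rounds of a block then keep a common value $\varepsilon$. If no move is left, each block has total weight below $4\lambda_0$, so again $\Lambda(w)\le\lambda$ and $\mathcal G\ge\bar{\mathcal V}/6$. In the other case $\mathcal G\ge\lambda_0R^2/2=\bar{\mathcal V}/32$. ∎

## C Details of Logistic Loss (Section 4)

*Proof of Corollary 10.* The upper bound proofs use the loss only through $\ell\ge0$, $\kappa\ge2$ and Lemma 1. It suffices to verify that lemma.

Take $b=\ell(z,y)$. Since $v$ is the gradient at $z$, the first inequality is convexity. Put $r=1-a(z)(y)$. Then $\|v\|^2\le2r^2/(\ln2)^2\le8$. The vote has total mass one, so $a(z)^h=a(z)$, and

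$$\Big(1+\frac{h(y)}4\Big)r+\frac{\|v\|^2}8\le\frac54r+\frac{r^2}{4(\ln2)^2}\le\frac{r+r^2/2}{\ln2}\le-\log_2(1-r)=b.\qquad∎$$
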